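\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\begin{document}

\title{Carlier's Inequality with a Hilbertian Remainder\\ and Uniform Embeddings of Unit Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the Banach spaces in which Carlier's inequality holds with a squared Hilbert distance as remainder, after a change of variables that is uniformly injective on the unit ball. They are the superreflexive spaces whose unit ball embeds uniformly into a Hilbert space. We prove that, for a superreflexive space, the existence of such an embedding is decided at a single scale and implies the existence of a bi-H\"older one. The class is stable under perturbations of size less than $1/6$ in the Kadets distance. Together with a recent example, this shows that the component of $\ell_2$ for that distance misses some infinite-dimensional separable superreflexive space.
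\end{abstract}

\section{Introduction}

Let $X$ be a nonzero real Banach space with dual $X^*$ and closed unit ball $U_X$. The \emph{Fitzpatrick function} \cite{F} of a maximally monotone operator $T:X\rightrightarrows X^*$ with graph $G(T)$ is
\[
F_T(x,v):=\langle x,v\rangle+\sup_{(z,u)\in G(T)}\langle x-z,u-v\rangle .
\]
When $X$ is a Hilbert space, \emph{Carlier's inequality} \cite{C} states that, for $\lambda>0$,
\[
F_T(x,v)-\langle x,v\rangle\geq\frac1\lambda\|x-(I+\lambda T)^{-1}(x+\lambda v)\|^2 .
\]
Burachik and Mart\'{\i}nez-Legaz \cite{BM} carried it over to reflexive spaces. They replaced $I$ by a strongly and maximally monotone operator $B$ with finite Fitzpatrick function, such as the \emph{normalized duality mapping} $J_X:=\partial(\frac12\|\cdot\|^2)$ of a $2$-uniformly convex space. Further lower bounds are due to Combettes and Mayrand \cite{CM} and, for operators of type (NI) on arbitrary spaces, to Yang \cite{Y}.

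We ask in which spaces the remainder can still be a Hilbert distance. Below, $H$ stands for a Hilbert space, with norm $|\cdot|$ and inner product $(\cdot\,|\,\cdot)$. Let $B:X\rightrightarrows X^*$ be monotone with domain $X$, and let $V:X\to H$ be any map. We call $(B,V)$ a \emph{Carlier pair} if
\begin{equation}
F_T(x,v)-\langle x,v\rangle\geq\frac1\lambda|Vx-Vw|^2
\quad\text{for all }x'\in Bx,\ w\in(B+\lambda T)^{-1}(x'+\lambda v), \label{HC}
\end{equation}
whenever $T$ is maximally monotone, $\lambda>0$ and $(x,v)\in X\times X^*$. Carlier's theorem says that $(I,I)$ is such a pair. On $L^p$, $1<p<\infty$, Proposition \ref{pair} below and the Cauchy--Schwarz inequality give the pair
\[
Bx=|x|^{p-1}\operatorname{sign}x,\qquad Vx=\tfrac{2\sqrt{p-1}}{p}\,|x|^{p/2}\operatorname{sign}x\in L^2,
\]
where the operations are pointwise. Here $V$ is a multiple of the Mazur map.

For (\ref{HC}) to be informative, $Vx$ must locate $x$. We say that a map $\Phi$ from $U_X$ into a Banach space \emph{separates at scale} $\delta$ if there is $\eta>0$ such that
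\begin{equation}
\|\Phi x-\Phi y\|\leq\eta\ \Rightarrow\ \|x-y\|\leq\delta . \label{sep}
\end{equation}
It is \emph{uniformly injective} if it separates at every scale $\delta>0$, and a \emph{uniform embedding} if it is also uniformly continuous. It is \emph{bi-H\"older} if, for some positive $c,C,r,\alpha$,
\begin{equation}
c\|x-y\|^r\leq\|\Phi x-\Phi y\|\leq C\|x-y\|^\alpha\qquad(x,y\in U_X). \label{bih}
\end{equation}
Recall that $X$ is \emph{superreflexive} if all its ultrapowers are reflexive or, equivalently, if it has an equivalent uniformly convex norm. Our main result is the following.

\begin{theorem}\label{main}
For a real Banach space $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a Carlier pair $(B,V)$ with $V$ uniformly injective on $U_X$.
\item[(ii)] $X$ is superreflexive, and $U_X$ embeds uniformly into a Hilbert space.
\item[(iii)] $X$ is superreflexive, and some uniformly continuous map from $U_X$ into a Hilbert space separates at some scale $\delta<1$.
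\item[(iv)] There is a Carlier pair $(J,V)$ in which $J$ is the normalized duality mapping of an equivalent norm, $V(tx)=tVx$ for all real $t$, and $V$ is bi-H\"older on $U_X$.
\item[(v)] There are $r,C>0$ such that
\begin{equation}
\sum_{i,j}a_{ij}\|x_i-x_j\|^r\leq C\sum_i\Big\|\sum_jb_{ij}(x_i-x_j)\Big\| \label{fin}
\end{equation}
for all $n$, all $x_1,\dots,x_n\in U_X$ and all symmetric $n\times n$ matrices $(a_{ij})$, $(b_{ij})$ with nonnegative entries that satisfy
\begin{equation}
\sum_{i,j}a_{ij}(t_i-t_j)^2\leq\sum_{i,j}b_{ij}(t_i-t_j)^2\qquad(t\in\mathbb R^n). \label{scal}
\end{equation}
\end{enumerate}
\end{theorem}

Condition (ii) comes from the uniform classification of balls and spheres \cite[Chapter 9]{BL}. It holds for separable superreflexive Banach lattices \cite{OS,Ch} and for complex interpolation spaces between a Hilbert space and a uniformly convex space \cite{D}. A superreflexive space that fails it was recently constructed in \cite{S}. H\"older estimates were known for particular maps, such as the Mazur map, its noncommutative version \cite{Ri} and the maps given by interpolation \cite{ANNRW}.

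To our knowledge, both the passage from an arbitrary uniform embedding of $U_X$ to a bi-H\"older one and the renorming in (iv) are new. They are counterparts, for embeddings, of Pisier's theorem \cite{P75} that uniform convexity can be upgraded to power type. Uniform embeddings of the \emph{whole} space into a Hilbert space were characterized by Aharoni, Maurey and Mityagin \cite{AMM}. In that setting one passes from one scale to all scales by dilation (see, e.g., \cite{AKR}), which is not possible on a ball.

The paper proceeds as follows. Section \ref{gen} proves that (i) implies (ii); that (ii) implies (iii) and (iv) implies (i) is obvious. Section \ref{hol} contains the bi-H\"older embedding theorem, for more general targets than Hilbert spaces. In Section \ref{ren} we use it to deduce (iv) from (iii). Section \ref{finite} deals with (v), and Section \ref{kad} with the Kadets distance.

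\section{The case of a general Banach space\label{gen}}

We first remove $T$ from the problem. The sufficiency part of the next result is the computation in \cite[Section 2]{BM}.

\begin{proposition}\label{pair}
Let $B:X\rightrightarrows X^*$ be monotone with domain $X$, and let $V:X\to H$. Then $(B,V)$ is a Carlier pair if and only if
\begin{equation}
\langle x-y,x'-y'\rangle\geq|Vx-Vy|^2\qquad\text{for all }(x,x'),(y,y')\in G(B). \label{Vmon}
\end{equation}
\end{proposition}

\begin{proof}
Assume (\ref{Vmon}), and let $w$ be as in (\ref{HC}). Then $v+\lambda^{-1}(x'-w')\in Tw$ for some $w'\in Bw$. Hence
\[
F_T(x,v)-\langle x,v\rangle\geq\lambda^{-1}\langle x-w,x'-w'\rangle\geq\lambda^{-1}|Vx-Vw|^2 .
\]
Conversely, given $(x,x'),(y,y')\in G(B)$, put $\varphi(z):=\max\{0,\langle z-y,x'-y'\rangle\}$ and $T:=\partial\varphi$. Since $x'-y'\in Ty$, we have $y\in(B+T)^{-1}(x')$. Every $(z,u)\in G(T)$ satisfies $\langle x-z,u\rangle\leq\varphi(x)-\varphi(z)\leq\varphi(x)$. So (\ref{HC}), with $\lambda=1$ and $v=0$, gives
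\[
|Vx-Vy|^2\leq F_T(x,0)\leq\varphi(x)=\langle x-y,x'-y'\rangle ,
\]
where the equality holds because $B$ is monotone.
\end{proof}

Suppose that (i) holds. A monotone operator with domain $X$ is locally bounded \cite{Ro}, so $B$ is bounded on $\rho U_X$ for some $\rho\in(0,1]$. Choose $Px\in\rho B(\rho x)$ and put $Wx:=V(\rho x)$. Then $P:U_X\to X^*$ is bounded, say by $M$, the map $W:U_X\to H$ is uniformly injective, and
\begin{equation}
\langle x-y,Px-Py\rangle\geq|Wx-Wy|^2\qquad(x,y\in U_X). \label{loc}
\end{equation}
From now on we use only these three properties. They give $|Wx-Wy|^2\leq2M\|x-y\|$, so $W$ is a uniform embedding.

We claim that $X$ does not contain the spaces $\ell_1^m$ uniformly. The argument is in the spirit of Ball's work on Markov cotype \cite{Ba}. Give $\Omega:=\{-1,1\}^n$ the uniform probability. If the claim fails, there is $c>0$ such that, for every $n$, some linear map $\iota:L^1(\Omega)\to X$ satisfies $c\|f\|_1\leq\|\iota f\|\leq\|f\|_1$. For $s\in\Omega$ let
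\[
f_s(\omega):=\prod_{i=1}^n\Big(1+\frac{s_i\omega_i}2\Big),\qquad x_s:=\iota f_s\in U_X,
\]
and let $s^i$ be $s$ with its $i$-th sign changed. Then $\|f_s-f_{s^i}\|_1=1$ and $f_s-f_{s^i}=\zeta_if_s$, where $\zeta_i:=s_i\omega_i/(1+s_i\omega_i/2)$. Under the probability with density $f_s$, the variables $\zeta_i$ are independent, centered and bounded by $2$. Thus $\|\sum_i(f_s-f_{s^i})\|_1\leq2\sqrt n$. By uniform injectivity, $|Wx_s-Wx_{s^i}|\geq\eta$ for some $\eta>0$ independent of $n$. Averaging (\ref{loc}) over $s$, we obtain
\[
n\eta^2\leq\mathbb E\sum_i\langle x_s-x_{s^i},Px_s-Px_{s^i}\rangle
=2\,\mathbb E\Big\langle\sum_i(x_s-x_{s^i}),Px_s\Big\rangle\leq4M\sqrt n .
\]
This is false for large $n$, and the claim follows.

Kalton \cite[Section 4]{K} proved that a Banach space is reflexive if it does not contain the spaces $\ell_1^m$ uniformly (equivalently, it has nontrivial type) and its unit ball embeds uniformly into a reflexive space. Every ultrapower of $X$ inherits the first hypothesis. It also satisfies the second, since $W$ induces a uniform embedding of its ball into an ultrapower of $H$, which is a Hilbert space. This establishes the next theorem, and with it the implication (i)$\Rightarrow$(ii).

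\begin{theorem}\label{nec}
If a bounded map $P:U_X\to X^*$ and a uniformly injective map $W:U_X\to H$ satisfy (\ref{loc}), then $W$ is a uniform embedding and $X$ is superreflexive.
\end{theorem}

\section{An improved embedding in superreflexive spaces\label{hol}}

By Pisier's theorem \cite{P75}, a superreflexive space has an equivalent norm such that, for some $q\geq2$ and $\mu\in(0,\frac12]$ and all $z,z'$,
\begin{equation}
\Big\|\frac{z+z'}2\Big\|^q+\mu\|z-z'\|^q\leq\frac{\|z\|^q+\|z'\|^q}2 . \label{uc}
\end{equation}
For any $\epsilon>0$, this norm can be taken between the original norm $\|\cdot\|_0$ and $(1+\epsilon)\|\cdot\|_0$. Indeed, for every $\nu>0$ the norm $(\|\cdot\|_0^q+\nu\|\cdot\|^q)^{1/q}$ satisfies (\ref{uc}) with another $\mu$.

We need a way of smoothing maps into such a space. The proof uses Chebyshev centers, an idea that goes back to Lindenstrauss \cite{L}; see also \cite[Chapter 1]{BL}.

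\begin{proposition}\label{smooth}
Let $Z$ be a Banach space satisfying (\ref{uc}), let $(M,d)$ be a pseudometric space, and let $g:M\to Z$ satisfy $\|g(s)-g(t)\|\leq1$ whenever $d(s,t)\leq1$. Then there is $a:M\to Z$ such that $\|a(s)-g(s)\|\leq1$ for all $s$, and
\[
\|a(s)-a(s')\|\leq3\big(d(s,s')/\mu\big)^{1/q}\qquad\text{whenever }d(s,s')\leq1 .
\]
\end{proposition}

\begin{proof}
Put $K:=2\cdot3^q$ and
\[
R_s(z):=\sup\big\{\|z-g(t)\|^q-Kd(s,t):t\in M,\ d(s,t)\leq1\big\}.
\]
This function is finite and lower semicontinuous, with $R_s(z)\geq\|z-g(s)\|^q$ and $R_s(g(s))\leq1$. By (\ref{uc}),
\[
R_s\big(\tfrac{z+z'}2\big)+\mu\|z-z'\|^q\leq\tfrac12\big(R_s(z)+R_s(z')\big).
\]
So minimizing sequences converge to a minimizer $a(s)$. It satisfies $\|a(s)-g(s)\|\leq1$ and
\begin{equation}
R_s(z)-R_s(a(s))\geq2\mu\|z-a(s)\|^q\qquad(z\in Z). \label{grow}
\end{equation}

If $\frac12<d(s,s')\leq1$, then $\|a(s)-a(s')\|\leq3$, which suffices because $\mu\leq\frac12$. Let $d(s,s')\leq\frac12$. For $d(s,t)\leq1$ we have $\|a(s')-g(t)\|\leq3$. Hence the terms of $R_s(a(s'))$ with $d(s,t)>\frac12$ are negative and can be dropped. The other terms have $d(s',t)\leq1$, and therefore
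\[
R_s(a(s'))\leq R_{s'}(a(s'))+Kd(s,s').
\]
Add the same inequality with $s$ and $s'$ exchanged. Then (\ref{grow}) gives $4\mu\|a(s)-a(s')\|^q\leq2Kd(s,s')$, as required.
\end{proof}

The idea of the next proof is the following. Once a map locates $x$ within a distance $\sigma$, we subtract from $x$ a center computed from that map, magnify by $1/\sigma$, and apply the given map $\Phi$ again. Smoothing at every step keeps the loss per step constant.

\begin{theorem}\label{holder}
Let $X$ and $Y$ be superreflexive, and assume that $Y$ contains an isomorphic copy of $Y\times Y$. If a uniformly continuous map $\Phi:U_X\to Y$ separates at some scale $\delta<1$, then there is a bi-H\"older map $\Psi:U_X\to Y$.
\end{theorem}

\begin{proof}
Renorm $X$ and $Y$ as above, with $(1+\epsilon)\delta<1$. The hypothesis persists on the new, smaller ball, with $(1+\epsilon)\delta$ in place of $\delta$. By scaling, the conclusion does not depend on the norms. So we may assume that Proposition \ref{smooth} applies to both spaces, with a common bound $\Gamma d(s,s')^\alpha$, where $\Gamma\geq1$ and $0<\alpha\leq1$.

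Let $\eta$ be as in (\ref{sep}), and let $\omega$ be the modulus of continuity of $\Phi$. There are bounded linear operators $S_1,S_2$ on $Y$ with
\begin{equation}
\|S_1y_1+S_2y_2\|\geq\max\{\|y_1\|,\|y_2\|\}\qquad(y_1,y_2\in Y). \label{SS}
\end{equation}
Fix $\tau\in(0,\min\{1,\eta\}]$ such that $\gamma:=\delta+\Gamma\tau^\alpha<1$. Then fix $\kappa\in(0,\gamma]$ so small that $\Gamma\kappa^\alpha\leq1$ and
\begin{equation}
\|S_1\|\,\Gamma\kappa^\alpha+\|S_2\|\,\omega\big(\kappa+\Gamma(\Gamma\kappa^\alpha)^\alpha\big)\leq\tau/3 . \label{kappa}
\end{equation}
Set $\rho_k:=2\kappa^k$ and $\sigma_k:=2\gamma^k$, so that $\rho_k\leq\sigma_k$. We construct maps $g_k:U_X\to Y$ such that
\begin{align}
\|x-y\|\leq\rho_k\ &\Rightarrow\ \|g_k(x)-g_k(y)\|\leq1, \label{near}\\
\|g_k(x)-g_k(y)\|\leq3\ &\Rightarrow\ \|x-y\|\leq\sigma_k . \label{far}
\end{align}

We start with $g_0:=0$. Given $g_k$, apply Proposition \ref{smooth} to it with the metric $\|x-y\|/\rho_k$. This yields $A_k:U_X\to Y$ within distance $1$ of $g_k$. The pseudometric $d_k(x,y):=\|A_kx-A_ky\|$ satisfies
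\begin{align}
\|x-y\|\leq\rho_k\ &\Rightarrow\ d_k(x,y)\leq\Gamma(\|x-y\|/\rho_k)^\alpha, \label{near2}\\
d_k(x,y)\leq1\ &\Rightarrow\ \|x-y\|\leq\sigma_k . \label{far2}
\end{align}
By (\ref{far2}), Proposition \ref{smooth} also applies to the map $x\mapsto x/\sigma_k$ from $(U_X,d_k)$ into $X$. We obtain $a_k:U_X\to X$ such that
\[
z_k(x):=x/\sigma_k-a_k(x)\in U_X
\]
and $\|a_k(x)-a_k(y)\|\leq\Gamma d_k(x,y)^\alpha$ whenever $d_k(x,y)\leq1$. Define
\[
g_{k+1}(x):=\frac3\tau\big(S_1A_kx+S_2\Phi(z_k(x))\big).
\]
If $\|x-y\|\leq\kappa\rho_k$, then $d_k(x,y)\leq\Gamma\kappa^\alpha$ and $\|z_k(x)-z_k(y)\|\leq\kappa+\Gamma(\Gamma\kappa^\alpha)^\alpha$. So (\ref{kappa}) gives (\ref{near}) for $k+1$. If $\|g_{k+1}(x)-g_{k+1}(y)\|\leq3$, then (\ref{SS}) and (\ref{sep}) give $d_k(x,y)\leq\tau$ and $\|z_k(x)-z_k(y)\|\leq\delta$. Hence $\|x-y\|/\sigma_k\leq\delta+\Gamma\tau^\alpha=\gamma$, which is (\ref{far}) for $k+1$. This completes the induction.

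It remains to assemble the maps $A_k$. Let $t:=\|x-y\|/2\in(0,1]$. If $t>\kappa^k$, divide the segment $[x,y]$ into at most $2t\kappa^{-k}$ pieces of length at most $\rho_k$ and apply (\ref{near2}) to each. Otherwise apply (\ref{near2}) directly. In both cases $d_k(x,y)\leq2\Gamma\kappa^{-k}t^\alpha$. With $\beta:=\kappa/(2\|S_2\|)$, the series
\[
\Psi x:=\sum_{k\geq0}\beta^kS_2^kS_1(A_kx-A_k0)
\]
therefore converges absolutely, and $\|\Psi x-\Psi y\|\leq4\Gamma\|S_1\|t^\alpha$. Repeated use of (\ref{SS}) gives $\|\Psi x-\Psi y\|\geq\beta^kd_k(x,y)$ for every $k$. Choose $k\geq1$ with $\gamma^k<t\leq\gamma^{k-1}$. Then $d_k(x,y)>1$ by (\ref{far2}), and so $\|\Psi x-\Psi y\|\geq\beta^k\geq\beta t^r$, where $r:=\log\beta/\log\gamma$.
\end{proof}

The assumptions on $Y$ hold for every infinite-dimensional Hilbert space, and for $\ell_2(Y_0)$ whenever $Y_0$ is superreflexive.

\section{The case of the normalized duality mapping\label{ren}}

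A H\"older estimate controls $|\Psi x-\Psi y|^2$ by a Bregman distance only up to an additive error. The following result removes such an error by modifying the map and the function together. Its construction may be compared with the infimum over martingales in \cite{P75}.

\begin{proposition}\label{saddle}
Let $g,g_0:X\to\mathbb R$ and $\Phi:X\to H$. Assume that for every $x\in X$ there is $x^*\in X^*$ with
\begin{equation}
g(y)-|\Phi y-\Phi x|^2\geq g_0(x)+\langle y-x,x^*\rangle\qquad(y\in X). \label{hyp}
\end{equation}
Then there are $f:X\to\mathbb R$ and $V:X\to H$ such that, for $x,y\in X$ and $0<t<1$,
\begin{gather}
g_0(x)\leq f(x)\leq g(x)-|Vx-\Phi x|^2, \label{sand}\\
f((1-t)x+ty)+t(1-t)|Vx-Vy|^2\leq(1-t)f(x)+tf(y). \label{jensen}
\end{gather}
If $g(sx)=s^2g(x)$ and $\Phi(sx)=s\Phi x$ for all real $s$, then $f$ and $V$ can be taken with the same homogeneity.
\end{proposition}

\begin{proof}
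For $x\in X$ and $h\in H$, define
\[
E(x,h):=\inf\sum_it_i\big(g(y_i)-|\Phi y_i-h|^2\big)\in[-\infty,+\infty),
\]
the infimum being over all finite convex combinations $\sum_it_iy_i=x$. Then $E(\cdot,h)$ is convex and $E(x,h)\leq g(x)-|\Phi x-h|^2$. By (\ref{hyp}), $E(x,\Phi x)\geq g_0(x)$.

The function $h\mapsto-E(x,h)-|h|^2$ is a supremum of continuous affine functions and is finite at $\Phi x$. It is thus proper, convex and lower semicontinuous. Consequently $E(x,\cdot)$ has a unique maximizer $Vx$, and its maximum $f(x)$ satisfies
\[
E(x,h)\leq f(x)-|h-Vx|^2\qquad(h\in H).
\]
The two bounds for $E$ in the first paragraph give (\ref{sand}). For $z:=(1-t)x+ty$ we have
\begin{align*}
f(z)=E(z,Vz)&\leq(1-t)E(x,Vz)+tE(y,Vz)\\
&\leq(1-t)f(x)+tf(y)-(1-t)|Vz-Vx|^2-t|Vz-Vy|^2 .
\end{align*}
Since $(1-t)|h-Vx|^2+t|h-Vy|^2\geq t(1-t)|Vx-Vy|^2$ for every $h$, this proves (\ref{jensen}).

In the homogeneous case, $E(sx,sh)=s^2E(x,h)$ for $s\neq0$. So $f(sx)=s^2f(x)$ and $V(sx)=sVx$ for $s\neq0$, which also forces $f(0)=0$ and $V0=0$.
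\end{proof}

We can now prove that (iii) implies (iv), in a more precise form.

\begin{theorem}\label{renorm}
Let $(X,\|\cdot\|_0)$ satisfy condition (iii) of Theorem \ref{main}, and let $\epsilon_0>0$. There are a norm with $\|\cdot\|_0\leq\nn{\cdot}\leq(1+\epsilon_0)\|\cdot\|_0$ and a map $V$ from $X$ into a Hilbert space, bi-H\"older on $U_X$ and with $V(tx)=tVx$ for all real $t$, such that the normalized duality mapping $J$ of $\nn{\cdot}$ satisfies
\begin{equation}
\nn{x}^2+\nn{y}^2-2\langle y,x'\rangle\geq|Vx-Vy|^2\qquad(x,y\in X,\ x'\in Jx). \label{FY}
\end{equation}
In particular, $(J,V)$ is a Carlier pair. If $\|\cdot\|_0$ is $2$-uniformly convex, so is $\nn{\cdot}$.
\end{theorem}

\begin{proof}
We work with an equivalent norm $\|\cdot\|$ satisfying (\ref{uc}). Theorem \ref{holder} and a dilation give a map $\Psi$ from its unit ball into a Hilbert space $H_0$ that satisfies (\ref{bih}). We may take $\alpha\leq1\leq r$.

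\emph{Step 1: a homogeneous embedding.} For $\|x\|=1$, put $o(x):=\Psi(x)-\Psi(-x)$ and $e(x):=\Psi(x)+\Psi(-x)$. Both maps are bounded, and $|o|$ is bounded away from $0$. Let $\xi(x)$ and $\zeta(x)$ be the unit vectors in the directions of $o(x)\in H_0$ and $(1,|o(x)|,e(x))\in\mathbb R^2\oplus H_0$. Using the Hilbert tensor product, set
\[
\Phi x:=2^{-1/2}\big(\xi(x),\,\xi(x)\otimes\zeta(x)\big).
\]
Then $|\Phi x|=1$ and $\Phi(-x)=-\Phi x$. The first coordinate of $\zeta$ is bounded away from $0$, so $(o,e)$ and $(\xi,\zeta)$ are Lipschitz functions of each other. Hence, up to constant factors, the quantities
\[
|\Phi x-\Phi y|,\quad|\xi(x)-\xi(y)|+|\zeta(x)-\zeta(y)|,\quad|\Psi x-\Psi y|+|\Psi(-x)-\Psi(-y)|
\]
agree. Thus $\Phi$ satisfies (\ref{bih}) on the unit sphere, with the same exponents.

Extend $\Phi$ to $X$ by homogeneity. For unit vectors $u,u'$ and $s,t\geq0$,
\begin{equation}
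|\Phi(su)-\Phi(tu')|^2=(t-s)^2+st|\Phi u-\Phi u'|^2 . \label{polar}
\end{equation}
For $s\leq t\leq1$, this is at least $(t-s)^{2r}+c^2(s\|u-u'\|)^{2r}$, while $\|su-tu'\|\leq(t-s)+s\|u-u'\|$. So, for some $c_1>0$,
\begin{equation}
|\Phi x-\Phi y|\geq c_1\|x-y\|^r\qquad(\|x\|,\|y\|\leq1). \label{low}
\end{equation}

\emph{Step 2: an approximate inequality.} We show that there is $C_1\geq2$ such that, for $0<\epsilon\leq1$ and $K:=C_1\epsilon^{-q/\alpha}$,
\begin{equation}
|\Phi y-\Phi x|^2\leq\epsilon^2\|x\|^2+K\big(\|y\|^2-\|x\|^2-2\langle y-x,x'\rangle\big) \label{approx}
\end{equation}
for all $x,y\in X$ and $x'\in\partial(\frac12\|\cdot\|^2)(x)$. This is clear for $x=0$. Otherwise we may assume that $\|x\|=1$ and $y=tu$, with $\|u\|=1$ and $t\geq0$. By (\ref{uc}),
\[
\frac{1+\langle u,x'\rangle}2\leq\Big\|\frac{u+x}2\Big\|\leq1-\frac\mu q\|u-x\|^q .
\]
Hence the factor multiplying $K$ in (\ref{approx}) is
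\[
(t-1)^2+2t(1-\langle u,x'\rangle)\geq(t-1)^2+\frac{4\mu}q\,t\|u-x\|^q .
\]
On the other hand, for a constant $C_0$ independent of $\epsilon$,
\[
|\Phi u-\Phi x|^2\leq\epsilon^2/2+C_0\epsilon^{-q/\alpha}\|u-x\|^q .
\]
Indeed, the left side is at most $4$, and it exceeds $\epsilon^2/2$ only if $\|u-x\|$ is at least a constant times $\epsilon^{1/\alpha}$. Using (\ref{polar}) and $t\leq2+(t-1)^2$, we get
\[
|\Phi y-\Phi x|^2\leq\epsilon^2+2(t-1)^2+C_0\epsilon^{-q/\alpha}\,t\|u-x\|^q ,
\]
and (\ref{approx}) follows.

\emph{Step 3: the new norm.} For $k\geq1$, let $K_k$ be the constant $K$ for $\epsilon=2^{-k}$. By (\ref{approx}), Proposition \ref{saddle} applies with $g=K_k\|\cdot\|^2$ and $g_0=(K_k-4^{-k})\|\cdot\|^2$. It gives homogeneous $f_k,V_k$ that satisfy (\ref{jensen}) and
\[
0\leq f_k(x)\leq K_k\|x\|^2,\qquad|V_kx-\Phi x|\leq2^{-k}\|x\|.
\]
For $\nu>0$, put $\nu_k:=\nu2^{-k}/K_k$ and
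\[
\nn{x}^2:=\|x\|_0^2+\sum_{k\geq1}\nu_kf_k(x),\qquad Vx:=\big(\sqrt{\nu_k}\,V_kx\big)_{k\geq1},
\]
where $V$ takes values in a Hilbert direct sum. The function $\nn{\cdot}^2$ is convex, even and homogeneous of degree $2$, and it lies between $\|\cdot\|_0^2$ and $\|\cdot\|_0^2+\nu\|\cdot\|^2$. So $\nn{\cdot}$ is a norm, and it has the required bounds if $\nu$ is small. Moreover, $2$-uniform convexity is equivalent to (\ref{uc}) with $q=2$ (see \cite[Section 3]{BM}). That inequality passes from $\|\cdot\|_0$ to $\nn{\cdot}$, since the $f_k$ are convex and the two norms are equivalent.

The pair $\nn{\cdot}^2,V$ satisfies (\ref{jensen}). For $x'\in Jx$, the first term there is at least $\nn{x}^2+2t\langle y-x,x'\rangle$. Subtracting $\nn{x}^2$, dividing by $t$ and letting $t\to0$, we obtain (\ref{FY}). Adding to (\ref{FY}) the inequality with $x$ and $y$ exchanged gives (\ref{Vmon}) for $B=J$. Hence $(J,V)$ is a Carlier pair, and $V$ is H\"older of exponent $\frac12$ on bounded sets.

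Finally, let $x\neq y$ with $\|x\|,\|y\|\leq1$, and put $\tau:=|\Phi x-\Phi y|\in(0,2]$. Choose $k\geq1$ with $\tau/8<2^{-k}\leq\tau/4$. Then
\[
|Vx-Vy|\geq\sqrt{\nu_k}\,(\tau-2\cdot2^{-k})\geq c_2\,\tau^{(3+q/\alpha)/2}
\]
for a constant $c_2>0$. By (\ref{low}) and homogeneity, $V$ is bi-H\"older on every bounded set.
\end{proof}

Since $X$ is reflexive and $J$ is strictly monotone, $(J+\lambda T)^{-1}$ is everywhere defined and single valued \cite[Corollary 2.7]{M}. So the point $w$ in (\ref{HC}) always exists for this pair.

The new norm also has a purely linear property. Pisier \cite[Section 2]{P10} denotes by $\Delta_X(\epsilon)$ the supremum of the norms on $\ell_2^n(X)$ of the matrices $(m_{ij})$ that satisfy $\|(|m_{ij}|)\|\leq1$ and $\|(m_{ij})\|\leq\epsilon$ on $\ell_2^n$. He calls $X$ \emph{fully curved} if $\Delta_X(\epsilon)<1$ for every $\epsilon<1$.

\begin{corollary}
A superreflexive space whose unit ball embeds uniformly into a Hilbert space has an equivalent fully curved norm. More precisely, for that norm and some $\theta>0$, one has $\Delta_X(\epsilon)\leq1-\theta(1-\epsilon)$ for $0<\epsilon<1$.
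\end{corollary}

\begin{proof}
Take the norm of Theorem \ref{renorm}, and let $\theta:=\inf\{|Vx|^2:\nn{x}=1\}>0$. By (\ref{FY}) with $y=0$, the number $N(x):=(\nn{x}^2-|Vx|^2)^{1/2}$ is well defined. Replacing $y$ by $sy$ in (\ref{FY}) gives a nonnegative quadratic polynomial in $s\in\mathbb R$, whose discriminant yields
\[
|\langle y,x'\rangle-(Vx\,|\,Vy)|\leq N(x)N(y).
\]
Let $\sum\nn{x_i}^2=\sum\nn{y_j}^2=1$ and $x_i'\in Jx_i$. Put $a:=(\sum|Vx_i|^2)^{1/2}$ and $b:=(\sum|Vy_j|^2)^{1/2}$. For $(m_{ij})$ as above,
\[
\sum_{i,j}m_{ij}\langle y_j,x_i'\rangle\leq\epsilon ab+\sqrt{1-a^2}\sqrt{1-b^2}\leq1-(1-\epsilon)ab\leq1-\theta(1-\epsilon).
\]
To conclude, take for $(x_i)$ the normalization of $(\sum_jm_{ij}y_j)_i$, when this vector is nonzero.
\end{proof}

\section{The case of finitely many vectors\label{finite}}

Assume (iv), and choose $x_i'\in Jx_i$. Inequality (\ref{scal}) extends coordinatewise to points of a Hilbert space. With (\ref{Vmon}), it gives
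\[
\sum_{i,j}a_{ij}|Vx_i-Vx_j|^2\leq\sum_{i,j}b_{ij}\langle x_i-x_j,x_i'-x_j'\rangle
=2\sum_i\Big\langle\sum_jb_{ij}(x_i-x_j),x_i'\Big\rangle .
\]
Since $J$ is bounded on $U_X$ and $V$ is bi-H\"older there, (v) follows.

For the converse we adapt a separation argument of Linial, London and Rabinovich \cite{LLR}. Assume (v) and fix $x_1,\dots,x_n\in U_X$. Let $\mathcal D$ be the closed convex cone of the matrices $(|h_i-h_j|^2)$ with $h_i\in\ell_2$. Let $\mathcal P$ be the set of the matrices $(\langle x_i-x_j,p_i-p_j\rangle)$ with $p_i\in\frac C2U_{X^*}$. It is convex, and it is compact by Alaoglu's theorem.

Let $\mathcal K$ consist of the pairs $(m,m')$ of symmetric matrices such that $m\leq d$ and $m'\leq\pi-d$, entrywise, for some $d\in\mathcal D$ and $\pi\in\mathcal P$. This set is convex. It is closed because $0\leq d\leq\pi-m'$ keeps $d$ bounded along a convergent sequence. Suppose that it does not contain the pair $((\|x_i-x_j\|^r),0)$. Then there are symmetric matrices $a,b$ with
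\[
\sum_{i,j}a_{ij}\|x_i-x_j\|^r>\sup_{(m,m')\in\mathcal K}\sum_{i,j}(a_{ij}m_{ij}+b_{ij}m'_{ij}).
\]
As the supremum is finite, $a$ and $b$ have nonnegative entries and $\sum(a_{ij}-b_{ij})d_{ij}\leq0$ on $\mathcal D$. In particular (\ref{scal}) holds. Taking $m=0$ and $m'\in\mathcal P$ shows that the supremum is at least the right side of (\ref{fin}), a contradiction. So there are $d\in\mathcal D$ and $p_i\in\frac C2U_{X^*}$ with
\[
\|x_i-x_j\|^r\leq d_{ij}\leq\langle x_i-x_j,p_i-p_j\rangle .
\]

These conditions are closed for pointwise convergence of $d$ and weak$^*$ convergence of the $p_i$. By Tychonoff's theorem, there are $d:U_X\times U_X\to[0,2C]$ and $P:U_X\to\frac C2U_{X^*}$ that satisfy them on all finite subsets of $U_X$ at once. By Schoenberg's theorem \cite[Chapter 8]{BL}, a kernel that is a squared Hilbert distance on each finite set is one globally. Thus $d(x,y)=|Wx-Wy|^2$ for some $W:U_X\to H$. This map is uniformly injective and satisfies (\ref{loc}), so Theorem \ref{nec} gives (ii). The proof of Theorem \ref{main} is complete.

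\section{Stability for the Kadets distance\label{kad}}

The \emph{Kadets distance} $d_K(X,Y)$ is the infimum of the Hausdorff distances between $U_X$ and $U_Y$, over all linear isometric embeddings of $X$ and $Y$ into a common Banach space \cite{KO}. A small Kadets distance gives no direct information at very small scales, but condition (iii) requires none.

We shall use the following theorem of James \cite{J}. A space $X$ fails to be superreflexive if and only if, for some (equivalently, every) $\theta\in(0,1)$ and every $n$, there are $x_1,\dots,x_n\in U_X$ such that the convex hulls of $\{x_1,\dots,x_k\}$ and $\{x_{k+1},\dots,x_n\}$ are at distance at least $\theta$ for all $k<n$.

\begin{theorem}\label{stable}
If $Y$ satisfies the conditions of Theorem \ref{main} and $d_K(X,Y)<\frac16$, then so does $X$.
\end{theorem}

\begin{proof}
Regard $X$ and $Y$ as subspaces of a common space in such a way that there are $\rho<\frac16$ and $\phi:U_X\to U_Y$ with $\|x-\phi x\|\leq\rho$ for all $x$. The map $\phi$ sends points as in James's theorem with $\theta=\frac23$ to such points with $\theta=\frac13$. Since $Y$ is superreflexive, so is $X$.

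Choose $\epsilon>0$ such that $L:=(1+\epsilon)(2\rho+\epsilon)$ satisfies $\rho+L<\frac12$. Take a norm $\|\cdot\|'$ on $Y$ that lies between $\|\cdot\|$ and $(1+\epsilon)\|\cdot\|$ and satisfies (\ref{uc}). If $\|x-y\|\leq\epsilon$, then $\|\phi x-\phi y\|'\leq L$. Apply Proposition \ref{smooth} to $\phi/L$ with the metric $\|x-y\|/\epsilon$, and multiply the result by $L$. We get a uniformly continuous map $\psi:U_X\to2U_Y$ with $\|\psi x-\phi x\|\leq L$. Therefore
\[
\|x-y\|\leq\|\psi x-\psi y\|+2(\rho+L).
\]
The composition of $\psi$ with a uniform embedding of $2U_Y$ into a Hilbert space is uniformly continuous and separates at every scale $\delta>2(\rho+L)$. Hence $X$ satisfies (iii).
\end{proof}

Kalton and Ostrovskii \cite{KO} raised the question of whether the connected component of $\ell_2$ for the Kadets distance contains every infinite-dimensional separable superreflexive space. We can answer it for real spaces.

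\begin{corollary}
The unit ball of every space in the Kadets component of $\ell_2$ admits a bi-H\"older map into a Hilbert space. Consequently, some infinite-dimensional separable superreflexive space lies outside that component.
\end{corollary}

\begin{proof}
By Theorem \ref{stable}, the class described in Theorem \ref{main} is open and closed. It contains $\ell_2$, and hence the component of $\ell_2$. By \cite{S}, there is a superreflexive space whose unit sphere does not embed uniformly into a Hilbert space. That space fails (ii), and so it fails (v). As it suffices to test integer values of $r$ and $C$, this failure is witnessed by countably many vectors. Their closed span is separable and superreflexive, and lies outside the class. It is infinite-dimensional, because finite-dimensional spaces satisfy (ii).
\end{proof}

\begin{remark}
The lower H\"older exponents obtained above depend on the space and on the initial map, and we do not claim that they are optimal. In particular, on a $2$-uniformly convex space satisfying (ii), the bound (\ref{HC}) given by Theorem \ref{renorm} holds alongside the quadratic bound of \cite[Theorem 3]{BM}, but we do not claim that it implies that bound. Unlike the maps in \cite{OS,Ch,D}, ours need not be onto. We do not know whether a uniform embedding of $U_X$ into a Hilbert space can always be replaced by a bi-H\"older one when $X$ is not superreflexive.
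\end{remark}

\end{document}
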